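\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ncrank}{ncrank}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{The Exact Worst Case of the Operator-Valued Model for Block Rayleigh Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complex Rayleigh multiantenna channel with arbitrary correlation is considered, together with the block system formed by an $N\times N$ array of independent copies of it. We prove that the isotropic mutual information of the block system lies between $1-\binom{2N}{N}4^{-N}$ and $1+1/N$ times the value predicted by its operator-valued free equivalent. This holds for every number of antennas, every correlation and every power. The lower constant is optimal for each $N$, as is shown by channels built from exterior multiplication. Thus the worst relative error of the model is asymptotic to $1/\sqrt{\pi N}$, although the error is $O(N^{-2})$ for a fixed channel and power. We also find the optimal lower constant for rectangular arrays. The same argument determines, over any infinite field, the largest fraction of the noncommutative rank of a matrix space that can be lost in a blow-up of a given size.
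\end{abstract}

\section{Introduction}

Since the work of Telatar \cite{Telatar}, large random matrices have been a standard tool for estimating the performance of multiantenna systems. When the correlation of the channel is not separable, the relevant limits are described by operator-valued free probability \cite{Shlyakhtenko,Far}. Diaz and P\'erez-Abreu \cite{DP14} turned this into a modelling procedure. They start from a finite channel $H$ with arbitrary correlation, replace each antenna by $N$ antennas, and let $N\to\infty$. The result is an operator-valued matrix $\bH$, whose mutual information $I_\infty$ can be computed by a matrix iteration and serves as an estimate for the finite system. They compare the estimate numerically with one $2\times2$ channel.

The purpose of this paper is to determine how wrong this estimate can be. The attraction of the model is that it accepts any correlation, so we look for a guarantee that assumes nothing about the correlation, the number of antennas or the power.

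The usual error bounds are not of this kind. For a fixed channel and a fixed power, the estimates of Haagerup and Thorbj{\o}rnsen \cite{HT} give an error $O(N^{-2})$ per antenna, and the same order holds for Kronecker channels with bounded correlation matrices \cite{Hachem}. Bandeira, Boedihardjo and van Handel \cite{BBvH} compare general Gaussian matrices with their free models, with resolvent bounds that deteriorate as the power grows. Recently, Zhuang et al.\ \cite{Zhuang} treated the mutual information for general covariance matrices with spectrum bounded above and below, at a fixed power and with an error that depends on the structure of the covariance.

More precisely, let $H$ be an $n_R\times n_T$ matrix whose entries are jointly circularly symmetric complex Gaussian, and in particular centered. Let $H_N$ be an $N\times N$ array of independent copies of $H$. The isotropic mutual information per antenna is
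\[
I_N=\frac{1}{n_RN}\,\E\log\det\Big(\Id+\frac PN H_NH_N^*\Big),
\]
where the factor $1/n_T$ has been absorbed in the power $P$. Our main result is that
\begin{equation}\label{eq:intro}
\Big(1-\binom{2N}{N}4^{-N}\Big)I_\infty\;\le\; I_N\;\le\;\Big(1+\frac1N\Big)I_\infty ,
\end{equation}
and that the constant on the left cannot be improved for any $N$. Its first values are $\frac12$, $\frac58$, $\frac{11}{16}$ and $\frac{93}{128}$. We do not claim that the constant on the right is optimal. It suffices, however, to show that for $N\ge4$
\begin{equation}\label{eq:minimax}
\sup_{n_R,\,n_T,\,H\neq0,\,P>0}\frac{|I_N-I_\infty|}{I_\infty}=\binom{2N}{N}4^{-N}\sim\frac1{\sqrt{\pi N}},
\end{equation}
because $\binom{2N}{N}4^{-N}\ge 1/(2\sqrt N)\ge1/N$ in this range. So the model is valid uniformly over all Rayleigh channels and all powers, but at a much slower rate than for any one of them.

The closest earlier results are algebraic. As $P\to\infty$, the growth of $I_N$ is governed by the rank of $H_N$, and that of $I_\infty$ by the noncommutative rank of the matrix space that supports $H$ \cite{MSY}. Fortin and Reutenauer \cite{FR}, building on Flanders \cite{Flanders}, proved that for $N=1$ these ranks differ by a factor of at most two. Derksen and Makam showed, using exterior multiplication, that this factor is optimal \cite{DM18}. They also showed that a space of $n\times n$ matrices of full noncommutative rank has an invertible $N\times N$ blow-up once $N\ge n-1$ \cite{DM17}. To our knowledge, the optimal constant for $N\ge2$ and unrestricted $n$ is new even for ranks.

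The lower bound and its optimality are obtained in four steps:
\begin{enumerate}
\item Write the free mutual information as a minimum over two positive matrices;
\item Test this minimum with two diagonal blocks of the resolvents of the finite system, which gives an inequality for the removal of one block row or one block column;
\item Iterate, letting a coin decide which of the two is removed, until one side has no antennas left;
\item Show that the same coin tossing counts kernel vectors for the exterior multiplication channels.
\end{enumerate}
Step 2 is in the spirit of the cavity scheme of Aizenman, Sims and Starr \cite{ASS}. The idea of studying square arrays through rectangular ones appears in \cite{DM17}.

In Section \ref{sec:model} we describe the block system and its equivalent. In Section \ref{sec:main} we state the bounds for rectangular arrays and apply them to the capacity. Section \ref{sec:exterior} presents the extremal channels, and Section \ref{sec:rank} the result on ranks. Appendix A contains the prerequisites. In Appendix B we prove Theorem \ref{thm:main}, and in Appendix C we compute the ranks needed for Theorems \ref{thm:sharp} and \ref{thm:rank}.

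\section{The Block System and Its Operator-Valued Equivalent}\label{sec:model}

\subsection{Statistics of the channel and block structure}

By a \emph{Rayleigh channel} we mean a random matrix
\[
H=\sum_{\nu=1}^d g_\nu A_\nu ,
\]
where the $A_\nu$ are deterministic complex $n_R\times n_T$ matrices and the $g_\nu$ are independent standard complex Gaussian variables. Every covariance of the entries is obtained in this way. We encode it in the maps
\[
\eta(Y)=\sum_\nu A_\nu YA_\nu^*,\qquad \eta^*(X)=\sum_\nu A_\nu^*XA_\nu .
\]

Suppose that each receiving antenna is replaced by $p$ antennas and each transmitting antenna by $q$ antennas. After reordering the antennas, the channel matrix is a $p\times q$ array of independent copies of $H$,
\[
H_{p,q}=\sum_{i=1}^p\sum_{j=1}^q\sum_{\nu=1}^d g_{i,j,\nu}\,E_{i,j}\otimes A_\nu .
\]
Its isotropic mutual information, with power $t$ per transmitting antenna, is
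\[
F_{p,q}(t)=\E\log\det(\Id+tH_{p,q}H_{p,q}^*).
\]
We set $F_{p,q}=0$ when $pq=0$.

\subsection{The equivalent and its variational form}

Let $\bH_{p,q}$ be the operator-valued matrix obtained by replacing the $g_{i,j,\nu}$ with free circular variables of variance one in a tracial $C^*$-probability space $(\mathcal C,\varphi)$. The prediction of the model is
\[
\bF_{p,q}(t)=(\Tr\otimes\varphi)\log(\Id+t\,\bH_{p,q}\bH_{p,q}^*).
\]
For a positive definite matrix $X$, put
\[
D(X)=\Tr(X-\Id)-\log\det X\ \ge0 .
\]

\begin{proposition}\label{prop:var}
For $p,q\ge1$ and $t\ge0$,
\begin{equation}\label{eq:var}
\bF_{p,q}(t)=\min_{X,Y>0}\Big\{pD(X)+qD(Y)+pqt\,\Tr\big(X\eta(Y)\big)\Big\},
\end{equation}
where $X$ has size $n_R$ and $Y$ has size $n_T$. The minimum is attained at any positive definite solution of
\begin{equation}\label{eq:fixed}
X^{-1}=\Id+qt\,\eta(Y),\qquad Y^{-1}=\Id+pt\,\eta^*(X).
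\end{equation}
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

This is a reformulation of the known deterministic equivalent \cite{Far,Zhuang}. It is a finite power counterpart of the relation, found by Mai and Speicher \cite{MS}, between free determinants and the capacity used in operator scaling \cite{GGOW}.

By (\ref{eq:var}) we have $\bF_{N,N}(P/N)=N\bF_{1,1}(P)$. The quantities in the introduction are therefore
\[
I_N=\frac{F_{N,N}(P/N)}{n_RN},\qquad I_\infty=\frac{\bF_{1,1}(P)}{n_R}=\frac{\bF_{N,N}(P/N)}{n_RN}.
\]

\section{Isotropic Mutual Information Analysis}\label{sec:main}

For $p,q\ge1$ define
\begin{equation}\label{eq:eps}
\eps_{p,q}=\binom{p+q}{p}\frac{p^p\,q^q}{(p+q)^{p+q}} .
\end{equation}
This is the probability that a binomial variable with $p+q$ trials and mean $p$ is equal to its mean. In particular, $\eps_{N,N}=\binom{2N}{N}4^{-N}$.

\begin{theorem}\label{thm:main}
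For every Rayleigh channel, all $p,q\ge1$ and all $t\ge0$,
\[
(1-\eps_{p,q})\,\bF_{p,q}(t)\;\le\;F_{p,q}(t)\;\le\;\Big(1+\frac1{\max(p,q)}\Big)\bF_{p,q}(t).
\]
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Since the constants do not depend on the channel, the bounds survive optimization of the input. The ergodic capacity of the block system with total power $P$ is
\[
C_{p,q}(P)=\max\big\{\E\log\det(\Id+H_{p,q}QH_{p,q}^*):\ Q\ge0,\ \Tr Q\le P\big\}.
\]
Let $\mathbf C_{p,q}(P)$ be the maximum of $\bF_{p,q}(1)$ over the channels $HQ_0^{1/2}$, where $Q_0\ge0$ has size $n_T$ and $q\Tr Q_0\le P$.

\begin{corollary}\label{cor:cap}
For every Rayleigh channel, all $p,q\ge1$ and all $P\ge0$,
\[
(1-\eps_{p,q})\,\mathbf C_{p,q}(P)\le C_{p,q}(P)\le\Big(1+\frac1{\max(p,q)}\Big)\mathbf C_{p,q}(P).
\]
If $Q_0$ is optimal for the equivalent, then the input covariance $\Id_q\otimes Q_0$ achieves at least the rate on the left.
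\end{corollary}

\begin{proof}
We use the symmetry argument of \cite{Telatar,DP17}. The law of $H_{p,q}$ is invariant under right multiplication by $U\otimes\Id_{n_T}$ for unitary $U$, and the objective is concave in $Q$. Averaging over $U$, we may assume that $Q=\Id_q\otimes Q_0$. Now apply Theorem \ref{thm:main} to each channel $HQ_0^{1/2}$.
\end{proof}

\section{Channels with Antisymmetric Behavior}\label{sec:exterior}

Let $e_1,\dots,e_d$ be the standard basis of $\C^d$, and give the exterior powers $\Lambda^k=\Lambda^k\C^d$ their standard orthonormal bases. The \emph{exterior channel} with parameters $(d,k)$ is defined by
\[
A_\nu:\Lambda^k\to\Lambda^{k+1},\qquad A_\nu u=e_\nu\wedge u .
\]
Thus $H$ is exterior multiplication by a standard Gaussian vector. Here $n_T=\binom dk$, $n_R=\binom d{k+1}$, and
\begin{equation}\label{eq:flat}
\eta(\Id)=(k+1)\Id,\qquad \eta^*(\Id)=(d-k)\Id .
\end{equation}
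These are the matrix spaces used in \cite{DM18} for the case $p=q=1$. They turn out to be extremal for all $p$ and $q$.

\begin{theorem}\label{thm:sharp}
Fix $p,q\ge1$. For the exterior channels with $d=(p+q)m-1$ and $k=pm-1$,
\[
\lim_{m\to\infty}\lim_{t\to\infty}\frac{F_{p,q}(t)}{\bF_{p,q}(t)}=1-\eps_{p,q}.
\]
The lower constants in Theorem \ref{thm:main} and Corollary \ref{cor:cap} are optimal.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

By (\ref{eq:flat}), the equations (\ref{eq:fixed}) for an exterior channel have a scalar solution. The model therefore predicts the same mutual information as for a channel of the same size and total variance with independent, identically distributed entries. The finite system nevertheless lacks a fraction close to $\eps_{p,q}$ of the predicted degrees of freedom.

\subsection{Example}

For $d=3$ and $k=1$ the channel is, up to signs and the order of the antennas,
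\[
H=\begin{pmatrix}0&g_3&-g_2\\-g_3&0&g_1\\g_2&-g_1&0\end{pmatrix}.
\]
It has two degrees of freedom, while its equivalent has three.

For $p=q=2$ and $d=2k+1$ large, the limit $5/8$ can be seen by counting dimensions. The four blocks of $H_{2,2}$ are multiplications by four linearly independent vectors. Complete them to a basis, and grade the exterior algebra by the number $j$ of these four vectors in a monomial. The matrix $H_{2,2}$ raises $j$ by one, and $2\min\{\binom4j,\binom4{j+1}\}$ equals $2,8,8,2,0$ for $j=0,\dots,4$. Hence
\[
\rank H_{2,2}\le2\binom{d-4}{k}+8\binom{d-4}{k-1}+8\binom{d-4}{k-2}+2\binom{d-4}{k-3}.
\]
Divided by the size $2\binom dk$, the right side tends to $20/32$. For large $N$ this count only detects a loss of order $1/N$, so a finer argument is needed in general.

\begin{remark}
The Kronecker model of \cite{DP14} also allows antenna patterns, that is, $N\times N$ correlation matrices acting within each group of new antennas. The resulting system is itself a Rayleigh channel, and replacing its Gaussian variables by free circular ones gives its equivalent. If $N=MN_0$ and each pattern consists of $M$ copies of an $N_0\times N_0$ matrix along the diagonal, the system is an $M\times M$ array of independent copies of a smaller one. Then (\ref{eq:intro}) holds with $M$ in place of $N$ in the constants. For unrestricted patterns we may take $M=1$, and the lower constant $1/2$ is then optimal for every $N$. Indeed, taking all patterns equal to a projection of rank one brings us back to the original channel.
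\end{remark}

\section{Comparison With the Noncommutative Rank}\label{sec:rank}

The argument has a purely algebraic version. Let $\mathcal A$ be a linear space of $n_R\times n_T$ matrices over an infinite field $\K$. Its $p\times q$ \emph{blow-up} is the space of $p\times q$ block matrices with all blocks in $\mathcal A$. Let $\rho_{p,q}$ be the largest rank in this space. When $\K=\C$ and $\mathcal A$ is spanned by the $A_\nu$, this is the almost sure rank of $H_{p,q}$.

Call a pair of subspaces $V\subset\K^{n_R}$, $U\subset\K^{n_T}$ a \emph{zero pair} if $v^\top Au=0$ for all $v\in V$, $A\in\mathcal A$ and $u\in U$. Define
\[
\brho_{p,q}=\min\{p\codim V+q\codim U:\ (V,U)\text{ is a zero pair}\}.
\]
By \cite{FR}, $\brho_{1,1}$ is the noncommutative rank of $\mathcal A$, that is, the rank of its generic element over the free skew field. Clearly $\brho_{N,N}=N\brho_{1,1}$.

\begin{theorem}\label{thm:rank}
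For every matrix space $\mathcal A$ over an infinite field and all $p,q\ge1$,
\[
(1-\eps_{p,q})\,\brho_{p,q}\le\rho_{p,q}\le\brho_{p,q}.
\]
In particular,
\[
\frac{\rho_{N,N}}N\ge\Big(1-\binom{2N}N4^{-N}\Big)\ncrank(\mathcal A).
\]
The lower constant is optimal for all $p,q$ and every infinite field.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The case $N=1$ recovers the bound of \cite{FR} and its optimality \cite{DM18}. As $\delta\to0$, the smallest blow-up that recovers a fraction $1-\delta$ of the noncommutative rank of every matrix space has size asymptotic to $1/(\pi\delta^2)$.

\appendix

\section{Prerequisites}

\subsection{Notation}

\begin{description}
\item $\Tr$: the unnormalized trace;
\item $\Id$, $\Id_n$: the identity matrix;
\item $E_{i,j}$: the matrix units;
\item $A^\top$, $A^*$: the transpose and the conjugate transpose of $A$;
\item $\E$: the classical expectation;
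\item $E$: the entrywise application of $\varphi$ to a matrix over $\mathcal C$.
\end{description}

Logarithms are natural. For $\xi\ge0$ the function $u\mapsto\log(1+e^u\xi)$ is nondecreasing and convex. Hence $F_{p,q}(t)$ and $\bF_{p,q}(t)$ are nondecreasing and convex as functions of $\log t$.

\subsection{Operator-Valued Free Probability Background}

We need one published result, the equation for the Cauchy transform of an operator-valued semicircular element \cite{Far,HRS}. Let $\bH=\sum_\mu B_\mu\otimes c_\mu$, with complex matrices $B_\mu$ and free circular variables $c_\mu$ of variance one. Applied to the symmetrization of $\bH$ on the imaginary axis, the equation says that the positive definite matrices
\[
\mathcal X=E\big((\Id+t\bH\bH^*)^{-1}\big),\qquad \mathcal Y=E\big((\Id+t\bH^*\bH)^{-1}\big)
\]
satisfy
\begin{equation}\label{eq:dyson}
\mathcal X^{-1}=\Id+t\sum_\mu B_\mu\mathcal YB_\mu^*,\qquad
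\mathcal Y^{-1}=\Id+t\sum_\mu B_\mu^*\mathcal XB_\mu .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Take $B_\mu=E_{i,j}\otimes A_\nu$. The form of the right sides of (\ref{eq:dyson}) forces $\mathcal X=\Id_p\otimes X_t$ and $\mathcal Y=\Id_q\otimes Y_t$, where $(X_t,Y_t)$ solves (\ref{eq:fixed}). These matrices are smooth in $t$.

Let $\Psi_t(X,Y)$ be the function in braces in (\ref{eq:var}). Its critical points are the solutions of (\ref{eq:fixed}). A critical point $(X,Y)$ can be joined to any other pair of positive definite matrices by a curve
\[
u\mapsto\big(X^{1/2}e^{uK}X^{1/2},\ Y^{1/2}e^{uL}Y^{1/2}\big)
\]
with $K$ and $L$ Hermitian. Using the spectral decompositions of $K$ and $L$, we see that along this curve $\Psi_t$ is an affine function of $u$ plus a nonnegative combination of real exponentials. It is therefore convex, and every critical point is a global minimum.

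Finally, by criticality and (\ref{eq:fixed}), for $t>0$,
\[
\frac{\mathrm d}{\mathrm dt}\Psi_t(X_t,Y_t)=pq\Tr\big(X_t\eta(Y_t)\big)=\frac pt\Tr(\Id-X_t)=\bF_{p,q}'(t).
\]
Both $\Psi_t(X_t,Y_t)$ and $\bF_{p,q}(t)$ vanish at $t=0$, so they are equal.
\end{proof}

\subsection{A Coin Tossing Lemma}

For the rest of the paper we fix $p,q\ge1$ and put
\[
\alpha=\frac p{p+q},\qquad\beta=\frac q{p+q}.
\]
A coin shows heads with probability $\alpha$. Let $r(a,b)$ be the expected number of tosses until either $a$ heads or $b$ tails have appeared, as in Banach's matchbox problem. Then $r(a,b)=0$ if $ab=0$, and for $a,b\ge1$,
\begin{equation}\label{eq:rec}
r(a,b)=1+\alpha\,r(a-1,b)+\beta\,r(a,b-1),\qquad 1\le r(a,b)\le a+b .
\end{equation}
Let $\pi_j$ be the probability that the $j$th tail precedes the $p$th head.

\begin{lemma}\label{lem:coin}
We have $r(p,q)=(p+q)(1-\eps_{p,q})$ and $\sum_{j=1}^q\pi_j=q(1-\eps_{p,q})$.
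\end{lemma}

\begin{proof}
Let $Z$ be the number of heads in $p+q$ tosses. The games that end with a head contribute to $r(p,q)$ the amount
\[
\sum_{l=p}^{p+q-1}l\binom{l-1}{p-1}\alpha^p\beta^{l-p}
=\frac p\alpha\sum_{l=p}^{p+q-1}\binom lp\alpha^{p+1}\beta^{l-p}
=(p+q)\,\mathbb P(Z\ge p+1).
\]
In the same way, those that end with a tail contribute $(p+q)\,\mathbb P(Z\le p-1)$. Since $\mathbb P(Z=p)=\eps_{p,q}$, the first identity follows. The sum $\sum_{j\le q}\pi_j$ is the expected number of tails in the game, which is $\beta\,r(p,q)$ by Wald's identity.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{The Lower Bound}

For $y\ge0$ define
\begin{equation}\label{eq:J}
J(y)=\min_{X,Y>0}\big\{\alpha D(X)+\beta D(Y)+y\Tr(X\eta(Y))\big\}.
\end{equation}
By Proposition \ref{prop:var},
\begin{equation}\label{eq:FJ}
\bF_{p,q}(t)=(p+q)\,J\big(\alpha\beta(p+q)t\big).
\end{equation}
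In particular, $J$ is nondecreasing and convex in $\log y$. We will compare arrays of every size $a\times b$ with this one function $J$.

\begin{lemma}\label{lem:cavity}
Let $a,b\ge1$ and $t>0$, and write $W=H_{a,b}$. Let $X$ be the last diagonal block, of size $n_R$, of $G=(\Id+tWW^*)^{-1}$. Let $Y$ be the last diagonal block, of size $n_T$, of $\widetilde G=(\Id+tW^*W)^{-1}$. Then
\begin{align*}
\E D(X)&=F_{a,b}(t)-F_{a-1,b}(t)-\frac ta F_{a,b}'(t),\\
\E D(Y)&=F_{a,b}(t)-F_{a,b-1}(t)-\frac tb F_{a,b}'(t),\\
\E\Tr(X\eta(Y))&=\frac1{ab}F_{a,b}'(t).
\end{align*}
\end{lemma}

\begin{proof}
Let $W_0$ be $W$ without its last block row. By the Schur complement formula,
\[
\det X=\frac{\det(\Id+tW_0W_0^*)}{\det(\Id+tWW^*)},
\]
so $-\E\log\det X=F_{a,b}-F_{a-1,b}$. The block rows are exchangeable, and therefore
\[
a\,\E\Tr(\Id-X)=\E\Tr(\Id-G)=tF_{a,b}'.
\]
This proves the first identity. The second follows by considering $W^*$.

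For the third, write $W=\sum_\mu g_\mu B_\mu$ with $B_\mu=E_{i,j}\otimes A_\nu$. The Wirtinger derivative of $GW$ is
\[
\frac{\partial(GW)}{\partial g_\mu}=GB_\mu-tGB_\mu W^*GW=GB_\mu\widetilde G .
\]
Gaussian integration by parts, $\E(\bar g_\mu f)=\E(\partial f/\partial g_\mu)$, gives
\[
F_{a,b}'=\E\Tr(W^*GW)=\sum_\mu\E\Tr(B_\mu^*GB_\mu\widetilde G)
=\sum_{i=1}^a\sum_{j=1}^b\E\Tr\big(G_{i,i}\,\eta(\widetilde G_{j,j})\big),
\]
where $G_{i,i}$ and $\widetilde G_{j,j}$ are the diagonal blocks. The law of $W$ is invariant under separate permutations of its block rows and block columns, so the $ab$ terms are equal.
\end{proof}

\begin{lemma}\label{lem:step}
For $a,b\ge1$, $s=a+b$ and $t>0$,
\[
F_{a,b}(te^{-1/s})\ \ge\ \alpha F_{a-1,b}(t)+\beta F_{a,b-1}(t)+J(\alpha\beta st).
\]
\end{lemma}

\begin{proof}
The random matrices $X$ and $Y$ of Lemma \ref{lem:cavity} are positive definite. Use them in (\ref{eq:J}) with $y=\alpha\beta st$ and take expectations. We obtain
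\[
J(\alpha\beta st)\le F_{a,b}(t)-\alpha F_{a-1,b}(t)-\beta F_{a,b-1}(t)-\kappa\,tF_{a,b}'(t),
\]
where
\[
\kappa=\frac\alpha a+\frac\beta b-\frac{\alpha\beta s}{ab}=\frac{\alpha^2}a+\frac{\beta^2}b\ge\frac1s
\]
by the Cauchy--Schwarz inequality. Since $F_{a,b}$ is nondecreasing and convex in $\log t$,
\[
F_{a,b}(t)-\kappa\,tF_{a,b}'(t)\le F_{a,b}(t)-\frac ts F_{a,b}'(t)\le F_{a,b}(te^{-1/s}).\qedhere
\]
\end{proof}

The gain $e^{1/s}$ in power compensates for the decrease in the number of antennas, as the next proof shows.

\begin{proposition}\label{prop:induction}
For all $a,b\ge0$ and $t>0$,
\[
F_{a,b}(t)\ge r(a,b)\,J\big(\alpha\beta(a+b)t\big).
\]
\end{proposition}

\begin{proof}
We use induction on $s=a+b$. Both sides vanish if $ab=0$. Let $a,b\ge1$ and $r=r(a,b)$. Lemma \ref{lem:step}, the induction hypothesis and (\ref{eq:rec}) give
\begin{align*}
F_{a,b}(te^{-1/s})&\ge(r-1)\,J\big(\alpha\beta(s-1)t\big)+J(\alpha\beta st)\\
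&\ge r\,J\Big(\alpha\beta st\,(1-1/s)^{(r-1)/r}\Big),
\end{align*}
where the second line uses the convexity of $J$ in $\log y$. Since $1\le r\le s$,
\[
\frac{r-1}r\,\log\frac s{s-1}\le\frac{s-1}s\cdot\frac1{s-1}=\frac1s .
\]
As $J$ is nondecreasing, we conclude that $F_{a,b}(te^{-1/s})\ge rJ(\alpha\beta s\,te^{-1/s})$ for every $t>0$. This is the claim.
\end{proof}

Taking $(a,b)=(p,q)$ and using Lemma \ref{lem:coin} and (\ref{eq:FJ}), we obtain $F_{p,q}\ge(1-\eps_{p,q})\bF_{p,q}$.

\subsection{The Upper Bound}

We replace the block columns, one at a time, by deterministic terms. For $x\ge0$ define
\[
\ell_0(x)=1+x,\qquad \ell_{j+1}(x)=\ell_j(x)\exp\big(x/\ell_j(x)\big).
\]

\begin{lemma}\label{lem:scalar}
For $x\ge0$ we have $\log\ell_q(x)\le(1+1/q)\log(1+qx)$.
\end{lemma}

\begin{proof}
We may assume that $x>0$. The numbers $u_j=\ell_j(x)/x$ satisfy $u_{j+1}=u_je^{1/u_j}\ge u_j+1$, so $u_j\ge j+1+1/x$. Since $(l+1)!\ge2l$,
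\[
u_{j+1}-u_j-1=\sum_{l\ge1}\frac{u_j^{-l}}{(l+1)!}\le\frac12\log\frac{u_j}{u_j-1}\le\frac12\log\frac{1+(j+1)x}{1+jx}.
\]
Put $\lambda=\log(1+qx)$. Summing over $0\le j<q$ gives $\ell_q(x)\le1+qx+x(1+\lambda/2)$. Hence
\[
\log\ell_q(x)\le\lambda+\frac1q(1-e^{-\lambda})\Big(1+\frac\lambda2\Big)\le\lambda+\frac\lambda q .
\]
The last inequality is equivalent to $\tanh(\lambda/2)\le\lambda/2$.
\end{proof}

Fix $Y>0$ of size $n_T$, and let $h_1,\dots,h_q$ be the block columns of $H_{p,q}$. Put
\[
B=t\,\E(h_1Yh_1^*)=t\,\Id_p\otimes\eta(Y),\qquad L_j=\ell_j(B).
\]
For $Z\ge0$, the inequality $D(Y^{1/2}(\Id+Z)Y^{1/2})\ge0$ reads $\log\det(\Id+Z)\le D(Y)+\Tr(YZ)$. Apply it to $Z=th^*S^{-1}h$, where $h$ is a block column and $S>0$ is deterministic. This gives
\begin{equation}\label{eq:up1}
\E\log\det(S+thh^*)\le\log\det S+\Tr(S^{-1}B)+D(Y).
\end{equation}

Next, let $K\ge0$. In an eigenbasis of $B$, the expansion in principal minors of $K$ shows that $\det(K+L_je^{uBL_j^{-1}})$ is a nonnegative combination of real exponentials of $u$. Its logarithm is thus convex in $u$. Comparing the value at $u=1$ with the tangent at $u=0$, we get
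\begin{equation}\label{eq:up2}
\log\det(K+L_j)+\Tr\big((K+L_j)^{-1}B\big)\le\log\det(K+L_{j+1}).
\end{equation}

For $0\le j\le q$ define
\[
\Phi_j=\E\log\det\Big(L_j+t\sum_{l\le q-j}h_lh_l^*\Big).
\]
For $j<q$, condition on $K=t\sum_{l<q-j}h_lh_l^*$, and apply (\ref{eq:up1}) with $S=K+L_j$ and then (\ref{eq:up2}). The result is $\Phi_j\le\Phi_{j+1}+D(Y)$. Since $L_0\ge\Id$ and $D(Y)\ge0$, Lemma \ref{lem:scalar} yields
\[
F_{p,q}(t)\le\Phi_0\le\log\det L_q+qD(Y)\le\Big(1+\frac1q\Big)\Big(p\log\det\big(\Id+qt\eta(Y)\big)+qD(Y)\Big).
\]
The last factor is the value of the function in (\ref{eq:var}) at $Y$ and $X=(\Id+qt\eta(Y))^{-1}$. Choosing $Y=Y_t$, we obtain $F_{p,q}\le(1+1/q)\bF_{p,q}$. Replacing $H$ by $H^*$ and interchanging $p$ and $q$ changes neither $F_{p,q}$ nor $\bF_{p,q}$. The bound therefore also holds with $1+1/p$, and the proof of Theorem \ref{thm:main} is complete. \qed

\section{Computation of Some Ranks}

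The following estimate is valid over any field.

\begin{lemma}\label{lem:exterior}
Let $d=(p+q)m-1$, $k=pm-1$ and $n_T=\binom dk$. Let $\psi_{i,l}$, for $i\le p$ and $l\le q$, be linearly independent vectors in $\K^d$. Let $\Psi$ be the $p\times q$ block matrix whose $(i,l)$ block is the map $u\mapsto\psi_{i,l}\wedge u$ from $\Lambda^k\K^d$ to $\Lambda^{k+1}\K^d$. Then, as $m\to\infty$,
\[
\rank\Psi\le\big(1-\eps_{p,q}+o(1)\big)\,q\,n_T .
\]
\end{lemma}

\begin{proof}
Let $\Psi_j$ consist of the first $j$ block columns of $\Psi$, and let $U_j\subset\Lambda^k\K^d$ be the space of last components of the vectors in $\ker\Psi_j$. The kernel vectors whose last component vanishes form a copy of $\ker\Psi_{j-1}$. Hence
\begin{equation}\label{eq:increments}
\rank\Psi=\sum_{j=1}^q(n_T-\dim U_j).
\end{equation}

We first construct elements of $U_j$. For commuting indeterminates $x_1,\dots,x_j$, put
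\[
\psi_i(x)=\sum_{l\le j}x_l\psi_{i,l},\qquad
\omega(x)=\psi_1(x)\wedge\dots\wedge\psi_p(x)=\sum_c x^c\,\omega_c .
\]
Here $c=(c_1,\dots,c_j)$ is a multi-index, and $\omega_c$ is the sum of $\psi_{1,f(1)}\wedge\dots\wedge\psi_{p,f(p)}$ over the maps $f:\{1,\dots,p\}\to\{1,\dots,j\}$ that take each value $l$ exactly $c_l$ times. Let $\zeta\in\Lambda^{k-p}\K^d$. Since $\psi_i(x)\wedge\omega(x)=0$ for every $i$, the vector $(x_l\,\omega(x)\wedge\zeta)_{l\le j}$ is annihilated by $\Psi_j$, identically in $x$. Taking the coefficient of $x_jx^c$, we find that
\[
\omega_c\wedge\zeta\in U_j .
\]

We now select linearly independent elements of this form. Complete the $\psi_{i,l}$ to a basis of $\K^d$. The $k$-element subsets $S$ of this basis index a basis of monomials $\psi_S$ of $\Lambda^k\K^d$. Give $\psi_{i,l}$ the integer weight $il$ and the other basis vectors the weight $0$, and let the weight of a monomial be the sum of the weights of its factors. If $i<i'$ and $f(i)>f(i')$, exchanging these two values strictly increases $\sum_i if(i)$. So $\omega_c$ has a unique term of largest weight, which comes from the nondecreasing map $f$.

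Call $S$ \emph{$j$-good} if it contains $\{\psi_{i,f(i)}:i\le p\}$ for some nondecreasing $f$ with values at most $j$. For such an $S$, let $c$ be the multi-index of $f$ and let $\zeta$ be the product of the other elements of $S$. Then $\omega_c\wedge\zeta$ equals $\pm\psi_S$ plus monomials of smaller weight. Vectors with different leading monomials are linearly independent, so $\dim U_j$ is at least the number of $j$-good sets.

It remains to count these sets. Choose $S$ uniformly at random. Since $k/d\to\alpha$, the $pq$ indicators of the events $\psi_{i,l}\in S$ converge in law to independent Bernoulli variables of mean $\alpha$. Explore the $p\times q$ array starting from $(1,1)$. At $(i,l)$, declare a head and move to $(i+1,l)$ if $\psi_{i,l}\in S$. Otherwise declare a tail and move to $(i,l+1)$. No position is visited twice, so in the limit this is the coin tossing of Lemma \ref{lem:coin}. If the $p$th head precedes the $j$th tail, the positions of the heads show that $S$ is $j$-good. Therefore
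\[
n_T-\dim U_j\le(\pi_j+o(1))\,n_T .
\]
The result follows from (\ref{eq:increments}) and Lemma \ref{lem:coin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We have $k+1=pm$ and $d-k=qm$, so $pn_R=qn_T$. By (\ref{eq:flat}), the equations (\ref{eq:fixed}) are solved by $X=x\Id$ and $Y=x\Id$, where $x>0$ and $x+pqmt\,x^2=1$. By Proposition \ref{prop:var},
\[
\bF_{p,q}(t)=qn_T\,(x-1-2\log x)=qn_T\log t+O(1),\qquad t\to\infty .
\]
Let $\rho$ be the almost sure rank of $H_{p,q}$. By dominated convergence, $F_{p,q}(t)/\log t\to\rho$, so the inner limit in the theorem equals $\rho/(qn_T)$. By Theorem \ref{thm:main}, this is at least $1-\eps_{p,q}$. When $d\ge pq$, the Gaussian vectors $\psi_{i,l}=\sum_\nu g_{i,l,\nu}e_\nu$ are almost surely linearly independent. Lemma \ref{lem:exterior} then gives the matching upper bound as $m\to\infty$.

For the capacity, $C_{p,q}(P)\le\rho\,\E\log(1+P\|H_{p,q}\|^2)=\rho\log P+O(1)$, while the isotropic input gives $\mathbf C_{p,q}(P)\ge qn_T\log P+O(1)$. So the lower constant in Corollary \ref{cor:cap} is optimal as well.
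\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
If $(V,U)$ is a zero pair, every element of the blow-up maps $U^q$ into the annihilator of $V^p$. Its rank is thus at most $p\codim V+q\codim U$. This proves the upper bound.

For the lower bound, set $\rho_{a,b}=0$ if $ab=0$, and let $a,b\ge1$. Since $\K$ is infinite, we can choose $W$ in the $a\times b$ blow-up so that $W$, the matrix $W$ without its last block row, and the matrix $W$ without its last block column all have maximal rank. Let $U$ and $V$ be the spaces of last components of the vectors in $\ker W$ and $\ker W^\top$. As in (\ref{eq:increments}),
\[
\codim V=\rho_{a,b}-\rho_{a-1,b},\qquad \codim U=\rho_{a,b}-\rho_{a,b-1}.
\]
We use an observation of Flanders \cite{Flanders}: if $B$ is in the blow-up, $Wu=0$ and $v^\top W=0$, then $v^\top Bu=0$. Indeed, take bases in which $W$ is an identity matrix bordered by zeros. The minors of $W+xB$ obtained by adding one row and one column to that identity block vanish for all $x$. Their coefficients of $x$ are the entries of the lower right block of $B$, which is therefore zero.

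Taking $B=E_{a,b}\otimes A$ with $A\in\mathcal A$, we see that $(V,U)$ is a zero pair. Hence
\[
\rho_{a,b}-\alpha\rho_{a-1,b}-\beta\rho_{a,b-1}=\alpha\codim V+\beta\codim U\ge\frac{\brho_{p,q}}{p+q}.
\]
By (\ref{eq:rec}) and induction, $\rho_{a,b}\ge r(a,b)\,\brho_{p,q}/(p+q)$. Lemma \ref{lem:coin} now gives the lower bound.

For optimality, let $\mathcal A$ be the space of exterior multiplications from $\Lambda^k\K^d$ to $\Lambda^{k+1}\K^d$, with $d$ and $k$ as in Lemma \ref{lem:exterior}. For $d\ge pq$ the maximal rank in the blow-up is attained with linearly independent vectors, since both conditions are open and nonempty in the Zariski topology. Thus $\rho_{p,q}\le(1-\eps_{p,q}+o(1))qn_T$, and it suffices to prove that $\brho_{p,q}\ge qn_T$.

Let $(V,U)$ be a zero pair. Order the monomials $e_S$ by $\sum_{\nu\in S}2^\nu$. The nonzero elements of $U$ have exactly $\dim U$ different leading monomials. If $e_S$ is one of them and $\nu\notin S$, then $e_{S\cup\{\nu\}}$ is a leading monomial of the span of $\mathcal AU$. Each $k$-set lies in $qm$ sets of size $k+1$, and each of the latter contains $pm$ sets of size $k$. The span of $\mathcal AU$ therefore has dimension at least $(q/p)\dim U$. It is annihilated by $V$, so $p\codim V\ge q\dim U$, and $p\codim V+q\codim U\ge qn_T$.
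\end{proof}

\begin{thebibliography}{99}

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, \emph{Phys. Rev. B} 68 (2003), 214403.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem{DM17} H. Derksen and V. Makam, Polynomial degree bounds for matrix semi-invariants, \emph{Adv. Math.} 310 (2017), 44--63.

\bibitem{DM18} H. Derksen and V. Makam, On non-commutative rank and tensor rank, \emph{Linear Multilinear Algebra} 66 (2018), 1069--1084.

\bibitem{DP14} M. Diaz and V. P\'erez-Abreu, Random matrix systems with block-based behavior and operator-valued models, arXiv:1404.4420 (2014).

\bibitem{DP17} M. Diaz and V. P\'erez-Abreu, On the capacity of block multiantenna channels, \emph{IEEE Trans. Inf. Theory} 63 (2017), 5286--5298.

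\bibitem{Flanders} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{FR} M. Fortin and C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, \emph{S\'em. Lothar. Combin.} 52 (2004), B52f.

\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira and A. Wigderson, Operator scaling: theory and applications, \emph{Found. Comput. Math.} 20 (2020), 223--290.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005), 711--775.

\bibitem{Hachem} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, A new approach for capacity analysis of large dimensional multi-antenna channels, arXiv:cs/0612076 (2006).

\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007), rnm086.

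\bibitem{MS} T. Mai and R. Speicher, Fuglede--Kadison determinants of matrix-valued semicircular elements, preprint (2024).

\bibitem{MSY} T. Mai, R. Speicher and S. Yin, The free field: realization via unbounded operators and Atiyah property, \emph{J. Funct. Anal.} 285 (2023).

\bibitem{Far} R. Rashidi Far, T. Oraby, W. Bryc and R. Speicher, On slow-fading MIMO systems with nonseparable correlation, \emph{IEEE Trans. Inf. Theory} 54 (2008), 544--553.

\bibitem{Shlyakhtenko} D. Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, \emph{Int. Math. Res. Not.} (1996), 1013--1025.

\bibitem{Telatar} E. Telatar, Capacity of multi-antenna Gaussian channels, \emph{European Trans. Telecommun.} 10 (1999), 585--595.

\bibitem{Zhuang} Z. Zhuang, A. Tang, X. Zhang, D. Xu and S. Song, A unified framework for characterizing general MIMO channels, arXiv:2610.08932 (2026).

\end{thebibliography}

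\end{document}
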